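# Standby Alliance for Proof-of-Work Ledgers: The Critical Ratio of Honest Work to Attack Work Is One

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much hashing a permissionless ledger needs when its honest miners may stay idle until they are called. The model is synchronous, with a random oracle, no trusted setup and an adaptive attacker. Only hash queries are charged. The honest hashing *capacity* $n$ is known up to a constant factor and exceeds the attacker's by a fixed margin. Newcomers may send messages, and count as miners after a warm-up.

For every $c>1$ we construct a ledger whose honest miners compute at most $c$ times as many hashes as the attacker has actually computed, plus $O(\log n)$ per round. This holds with high probability over any polynomial lifetime. Confirmation and warm-up take $O(\log^2 n)$ rounds, and a newcomer learns the ledger in $O(\log n)$ rounds. For $c\le1$, no protocol has both polylogarithmic overhead and polylogarithmic delays. When the capacity is known exactly and $c>1$, the optimal newcomer delay among protocols with polylogarithmic overhead and delays is asymptotically $2\log n/\log c$.

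# 1. INTRODUCTION

Nakamoto's protocol is secure when the honest miners compute more hashes than the attacker *could* compute [3–5]. They must do so at all times, whether or not anybody attacks. This permanent expense underlies the economic critique of proof of work [6].

Kim [1, 2] proposed to defend a blockchain with a reserve instead. In the Strategic Alliance for Blockchain Governance Game [1], allied miners are called one observation before the attacker reaches a majority. That moment depends on the future, and an attacker who works in private gives no warning of it. The proposal nevertheless raises a basic question. Can honest capacity that is merely *available* secure a ledger, and how much of it must be used?

We answer this question in a synchronous model. Available capacity suffices, and the honest miners need to spend only $1+\varepsilon$ times what the attacker spends, plus a logarithmic amount per round. If the attacker computes no hashes, only the logarithmic term remains, in place of Nakamoto's $n$ hashes per round. The factor cannot be lowered to $1$ without polynomial overhead or delay.

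The closest earlier results are the Sybil defenses of Gupta, Saia and Young. Let $T$ be the attacker's spending rate and $J$ the rate at which honest parties join. They obtain an honest spending rate $O(T+J)$ against one sixth of the computing power [10]. Under further assumptions on churn they obtain $O(\sqrt{T(J+1)}+J)$ against one eighteenth [11], and they conjecture a rate $O(\sqrt{TJ}+J)$ for blockchains [12]. Their algorithms rely on a server or committee known to the participants, and [11] assumes that a newcomer knows an honest party.

Our protocol needs neither assumption. It tolerates any fixed fraction below one half under adaptive corruption, and its cost has no term in $J$. Our lower bound shows that the square-root rate is unattainable with short delays in our model. On the other hand, [10, 11] allow the population to vary polynomially and [10] bounds bandwidth, which we do not.

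Other proposals reduce the energy of mining without tying it to the attacker's spending [7, 8]. Retaliation against double spending is studied as a game in [9]. Pass and Shi [13] showed that late joining forces proof of work to continue forever. Our lower bounds are a quantitative and interactive form of their simulation argument. The value of letting clients communicate is emphasized in [14].

The construction borrows several tools:

- signature chains from Dolev and Strong [15], with mined votes as in [16];
- nonces as evidence of fresh work [17, 18];
- the comparison of early and late vote counts [19];
- the phase-king method [20].

The new elements are two ladders of puzzles of increasing difficulty, and the accounting that charges the honest work on them to the attacker.

Section 2 gives the model and the theorems. Section 3 constructs and analyzes the protocol. Section 4 proves the lower bounds, which already hold in the special case of a fixed alliance.

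# 2. STOCHASTIC MODEL FOR THE BLOCKCHAIN NETWORK

## 2.1 Basic Stochastic Model

Time consists of rounds $1,\dots,N$. Fix $0<\beta<1$ and $\gamma\ge1$.

**Work.** A random oracle assigns independent uniform values in $[0,1]$ to its inputs. A query costs one unit. Checking a claimed input–value pair is free, as in [5], and so is communication. A *ticket of difficulty* $d\ge1$ is an input together with its value, when that value is at most $1/d$. We treat nonces as uniform reals too, so nonces and oracle values never collide and cannot be guessed.

**Network.** The attacker decides when honest parties join and leave. A party that joins knows only the protocol and the round number. A message broadcast by an honest party in round $t$ reaches every party online in round $t+1$. Messages do not identify their senders.

The attacker sees the entire state of every party and acts last in each round. It may send finitely many arbitrary messages to chosen parties, for delivery in the next round. Since honest parties have no secrets, corrupting one is the same as removing it.

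**Capacity.** In round $t$ the attacker designates $h_t$ online honest parties as *miners*, where

$$n\le h_t\le\gamma n. \tag{2.1}$$

Each miner must have been online either since round 1 or for at least $w$ rounds. We call $w$ the *warm-up*. A miner *may* make one query in the round, and other honest parties make none. The attacker makes at most $\beta h_t$ queries in the round. The protocol knows $n$, $\beta$ and $\gamma$.

The miners are the alliance members who would answer a call, and they may change in every round. For example, suppose that $\eta$ members are independently available with probability $\varrho$, as in [1]. Then Chernoff's bound gives (2.1) with $n=(1-\varepsilon)\varrho\eta$ and $\gamma=(1+\varepsilon)/(1-\varepsilon)$, except with probability $2Ne^{-\varepsilon^2\varrho\eta/3}$.

Let $G_t$ and $A_t$ be the numbers of queries made in rounds $1,\dots,t$ by the honest miners and by the attacker. The attacker hands transactions to honest parties. In every round each honest party outputs a finite sequence of transactions, its *log*.

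**Definition.** Let $b,c\ge0$, and let $1\le R\le L$ be integers. A protocol is a *$(c,b,L,R)$-ledger with error $\xi$* if, against every attacker, the following all hold with probability at least $1-\xi$.

1. *Consistency.* Of any two logs output by honest parties, at any times, one is a prefix of the other. Each party's log only grows.
2. *Liveness.* Suppose a transaction is handed to an honest party in round $t$, and $t'\ge t+L$. Then it is in the round-$t'$ log of every honest party that is online throughout $[t'-R,t']$.
3. *Cost.* For every $t\le N$,
$$G_t\le cA_t+bt. \tag{2.2}$$

Thus $L$ is the confirmation time and $R$ is the time a newcomer needs to read the ledger.

## 2.2 Main Results

Put $\lambda=\ln(nN/\xi)$, where $n\ge2$ and $0<\xi<1$. Implied constants depend only on $\beta,\gamma,c$, and on $\varepsilon$ where it appears.

**Theorem 1.** *Let $c>1$, and let $n$ exceed a sufficiently large constant multiple of $\lambda$. There is a $(c,b,L,R)$-ledger with error $\xi$ and warm-up $w$ such that*

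$$b=O(\lambda),\qquad L,w=O(\lambda^2),\qquad R=O(\log n).$$

*If $\gamma=1$, then for every $\varepsilon>0$ one can take $R\le(2+\varepsilon)\log n/\log c+O(1)$.*

**Theorem 2.** *Consider any $(c,b,L,R)$-ledger with error $\xi$ and any warm-up.*

*(i) If $N\ge L+R+1$ and $(R+4)\xi<1$, then*

$$\beta n<b\,(L+R+1)\sum_{j=0}^{\lfloor R/2\rfloor}c^j. \tag{2.3}$$

*(ii) If $c<1$ and $\xi<1/2$, then*

$$b\ge\frac{(1-c)\lfloor\beta n\rfloor}{2N}\left\lfloor\frac{N-L}{R+1}\right\rfloor. \tag{2.4}$$

*Part (ii) needs (2.2) only at $t=N$.*

**Corollary 3.** *Let $n\to\infty$, with $N$ a fixed positive power of $n$ and $\xi=1/N$. Ledgers with $b,L,w$ polylogarithmic in $n$ exist if and only if $c>1$. If $c>1$ and $\gamma=1$, the infimum of $\limsup R/\log n$ over such families is $2/\log c$.*

# 3. STANDBY ALLIANCE FOR BLOCKCHAIN GOVERNANCE

## 3.1 Preliminaries

The protocol runs two kinds of procedures concurrently. In an *epoch*, the parties who are present agree on the next block. In a *session*, newcomers learn the earlier blocks. Each procedure begins with a ladder of increasingly difficult puzzles. If the attacker climbs the whole ladder, the procedure ends with *roll calls* of the entire alliance.

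Choose the constants of Table 1 in the order shown. This is possible because $c>1$.

| Name | Choice |
|---|---|
| $\theta,\ K$ | $\theta=(1-\beta)/4$ and $K=\lceil3\gamma/\theta\rceil$ |
| $m,\ \mu$ | an integer $m\ge1$ such that $\mu:=\min\{\gamma,1+\gamma/m\}<c$ |
| $g$ | $1<g<c/\mu$ |
| $\delta$ | $0<\delta<\theta/2$ and $\mu g\frac{1+7\delta}{1-2\delta}+\delta\le c$ |

**Table 1.** Constants of the protocol

Note that $\theta<1/4$, $\delta<1/8$ and $K\ge12$. Let $\kappa$ be a large constant multiple of $\lambda$, and put

$$k=\lceil\kappa/\delta^2\rceil,\qquad d^*=\frac{\theta n}{8k}.$$

The hypothesis on $n$ gives $d^*\ge1$.

Every oracle input carries one tag, which names its procedure and its level or roll call. An attacker's query therefore counts toward at most one procedure, however early it is made. Honest inputs contain a fresh nonce, and honest tickets are broadcast in the round in which they are found. A ticket is attributed to whoever first queried it.

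The *participants* of a procedure are the honest parties that have been online since its first round. The warm-up will ensure that all miners are participants. A participant ignores messages that arrived before the procedure began. It rebroadcasts every other message of the procedure on first receipt. Hence:

> **(F)** Whatever one participant holds in round $t$, all participants hold in round $t+1$.

A miner may be asked to make several queries in a round, each with a prescribed probability. We show in Section 3.5 that these probabilities sum to at most one. The miner performs at most one of the queries, with exactly the prescribed probabilities.

**Lemma 4.** *Let $X_1,X_2,\ldots\in[0,D]$ be adapted to a filtration $(\mathcal F_i)$. Put $X=\sum_{i\le r}X_i$ and $M=\sum_{i\le r}\mathbb E[X_i\mid\mathcal F_{i-1}]$. With probability at least $1-2e^{-\kappa}$, simultaneously for all $r$,*

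$$|X-M|\le\delta(M+kD). \tag{3.1}$$

*Proof.* We have $e^y\le1+y+y^2$ for $|y|\le1$, and $X_i^2\le DX_i$. So for either sign, $\exp(\pm\delta(X-M)/D-\delta^2M/D)$ is a nonnegative supermartingale starting at 1. By Ville's inequality it stays below $e^\kappa$, except with probability $e^{-\kappa}$. Finally, $\kappa/\delta\le\delta k$. ∎

We apply (3.1) to $O(N\kappa^2)$ sums fixed in advance. For a given roll call, or a given level of a procedure, they are:

- the number of honest tickets, and the number of attacker tickets;
- the number of honest queries, in total or in one round;
- the total difficulty of the honest tickets, and of the attacker's, up to that level.

For honest tickets we take conditional means both before and after the miner decides whether to query. If $\kappa/\lambda$ is large enough, all these inequalities hold except with probability $\xi/2$. We assume them from now on.

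## 3.2 The Roll Call

Divide time into *windows* of $K+4$ rounds. Odd windows belong to epochs and even windows to sessions. Number the rounds of a window $0,\dots,K+3$. A roll call proceeds as follows.

1. In round 0, every participant broadcasts a fresh nonce.
2. In each of rounds $2,\dots,K+1$, every miner that is *called* makes a query with probability $1-\theta$. The input contains the miner's vote and all the nonces of this window that it holds. A *ballot* is a ticket of difficulty $n/k$ for this window.
3. Participant $p$ forms two sets. The set $\mathcal S_p$ consists of the ballots it holds in round $K+2$ that contain every nonce it held in round 1. The set $\mathcal W_p$ consists of the ballots it holds in round $K+3$ that contain its own nonce.

Write $\mathcal S_p(v)$ and $\mathcal S_p(\neg v)$ for the ballots in $\mathcal S_p$ that do and do not vote $v$, and similarly for $\mathcal W_p$. We say that

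$$v\text{ is \emph{certain} for }p\text{ if }|\mathcal S_p(v)|>|\mathcal W_p(\neg v)|,$$
$$v\text{ is \emph{possible} for }p\text{ if }|\mathcal W_p(v)|>|\mathcal S_p(\neg v)|.$$

A roll call is *full* if all miners in rounds $2,\dots,K+1$ are called.

**Lemma 5.** *In a full roll call:*

*(a) Two different values cannot be certain, even for different participants.*

*(b) A value that is certain for one participant is possible for all.*

*(c) A possible value is the vote of some honest ballot.*

*(d) If all honest ballots vote $v$, then $v$ is certain for all participants.*

*If votes are vectors, these statements hold in each coordinate.*

*Proof.* Let $\mathcal G$ be the set of honest ballots, and $\mathcal A$ the set of ballots found by the attacker in rounds $0,\dots,K+2$. For all participants $p,q$,

$$\mathcal G\subseteq\mathcal S_p\subseteq\mathcal W_q\subseteq\mathcal G\cup\mathcal A. \tag{3.2}$$

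The first inclusion follows from (F). The second follows from (F) and the fact that $p$ held the nonce of $q$ in round 1. The third holds because that nonce was unknown before round 0.

Let $h\ge Kn$ be the sum of $h_t$ over the $K$ voting rounds, and let $u=hk/n\ge k$. In rounds $0,\dots,K+2$ the attacker makes at most $\beta(h+3\gamma n)\le(\beta+\theta)h$ queries. By (3.1),

$$|\mathcal G|\ge(1-\theta-2\delta)u>(\beta+\theta+2\delta)u\ge|\mathcal A|.$$

For (a), if $v\ne v'$ were certain for $p$ and $q$ respectively, then

$$|\mathcal S_p(v)|>|\mathcal W_p(\neg v)|\ge|\mathcal S_q(v')|>|\mathcal W_q(\neg v')|\ge|\mathcal S_p(v)|.$$

For (b), $|\mathcal W_q(v)|\ge|\mathcal S_p(v)|>|\mathcal W_p(\neg v)|\ge|\mathcal S_q(\neg v)|$.

For (c), if no honest ballot votes $v$, then $|\mathcal W_q(v)|\le|\mathcal A|<|\mathcal G|\le|\mathcal S_q(\neg v)|$.

For (d), $|\mathcal S_p(v)|\ge|\mathcal G|>|\mathcal A|\ge|\mathcal W_p(\neg v)|$. ∎

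Roll calls give an expensive way to agree on a set of transactions, which we call the *fallback*. Each participant represents its set by one bit per transaction. The fallback has $P=\lceil32\gamma\kappa\rceil$ phases. Each phase consists of three roll calls, carried out for all coordinates at once.

1. Vote your bit. Let $y$ be the bit that is certain for you, or $\bot$ if there is none.
2. Vote $y$. If a bit is possible for you, adopt it. If it is certain, also *lock* this coordinate for the current phase.
3. Vote your bit. In each unlocked coordinate, adopt the vote of the ballot in $\mathcal S_p$ with the smallest oracle value. Read a malformed vote as 0.

Votes have finite descriptions, since all but finitely many coordinates are 0.

**Lemma 6.** *Suppose that, before the fallback begins, all participants are committed to answer its calls. Then a coordinate on which they initially agree keeps its value. Except with probability $e^{-\kappa}$, they all end with the same set.*

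*Proof.* By Lemma 5(a), the honest votes in step 2 include at most one of the two bits. By (c), the bit adopted in step 2 is therefore unique. By (b), if anyone locks a bit, everyone adopts it. By (d), a coordinate on which everyone agrees is locked by everyone, so agreement persists.

If all participants select the same honest ballot in step 3, they consequently agree in every coordinate. It remains to show that this happens with probability at least $1/(32\gamma)$ in each phase, given the past.

A window contains at most $U=2\gamma n(K+4)$ queries. Call a new query *low* if its value is at most $1/(4U)$. Consider one of the first $Kn$ miner turns in the voting rounds. With probability at least $3/4$, no earlier query in the window is low. Given this, the turn produces a low ballot with probability $(1-\theta)/(4U)$. Given that, no later query in the window is low with probability at least $3/4$.

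These $Kn$ events are disjoint, and their total probability is at least

$$\frac9{16}\cdot\frac{(1-\theta)K}{8\gamma(K+4)}\ge\frac1{32\gamma}.$$

On each of them, (3.2) shows that everyone selects the low ballot. Finally, $(1-1/(32\gamma))^P\le e^{-\kappa}$. ∎

The fallback costs at most $F=3P(K+4)\gamma n$ honest queries.

## 3.3 Agreement on a Block

An attacker can split the honest parties at no cost, by showing a transaction to some of them just before a deadline. The first ladder makes it pay to keep them split. Put

$$\rho=1+\frac{\delta}{12\gamma k},\qquad d_j=\min\{\rho^j,d^*\}\quad(1\le j\le J_1).$$

Choose $J_1$ so that exactly $J_1'=k+1+\lceil2F/(\delta d^*)\rceil$ levels have $d_j=d^*$. Then $J_1=O(k\log n+k\kappa)=O(\lambda^2)$.

A *level-0 object* is a transaction tagged with the epoch. For $j\ge1$, a *level-$j$ object* is a ticket of difficulty $d_j$ whose input points to a nonempty finite set of level-$(j-1)$ objects. Pointers to tickets are their oracle values. An object *covers* every transaction that can be reached from it by following pointers, and a transaction covers itself. A party holds an object only when it also holds everything below it.

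Let the epoch begin in round $s$, and put $s_j=s+1+3j$.

1. In round $s$, each participant broadcasts all the transactions it knows, as level-0 objects.
2. In round $s_j$, it marks as *settled* every transaction covered by a level-$j$ object it holds.
3. In round $s_j+1$, it *accepts* every transaction covered by a level-$j$ object it holds.
4. In round $s_j+2$, for $j<J_1$, a miner is *active* if it holds a level-$j$ object covering a transaction that it has not marked as settled. With probability $kd_{j+1}/n$, an active miner queries a level-$(j+1)$ input that points to **all** the level-$j$ objects it holds.
5. A level-$J_1$ object is an *alarm*. All participants follow the fallback, starting from their accepted sets, in the first $3P$ odd windows that begin after round $s_{J_1}+3$. Those who hold an alarm in round $s_{J_1}+3$ are called whenever they are miners.
6. A participant who holds an alarm in round $s_{J_1}+2$ outputs the result of the fallback. Any other participant outputs its accepted set.

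Epochs run consecutively and have a fixed length $E=3J_1+O(P)=O(\lambda^2)$.

**Lemma 7.** *Except with probability $e^{-\kappa}$, all participants output the same block. It contains every transaction broadcast in step 1.*

*Proof.* By (F), a transaction settled for one participant is accepted by all. This includes the transactions of step 1. Also by (F), if anyone outputs the result of the fallback, then all participants answer its calls, and Lemma 6 applies.

If some participant holds an alarm in round $s_{J_1}+1$, everyone outputs the result of the fallback, and we are done.

Otherwise, suppose that a participant accepts $x$ in round $s_j+1$. Then $j<J_1$. In round $s_j+2$, every miner holds a level-$j$ object covering $x$. If $x$ is settled for one of these miners, everyone accepts $x$.

If it is settled for none, all miners are active. The conditional mean number of honest tickets is at least $k$, so by (3.1) at least one is found. It covers $x$ and reaches everyone by round $s_{j+1}$. Again everyone accepts $x$.

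Thus all accepted sets are equal. If anyone uses the fallback, it returns this same set. ∎

**Lemma 8.** *Suppose that $\tau$ rounds of an epoch have elapsed, and that the attacker has so far made $A$ queries tagged for its ladder. Then the honest miners have made at most $2\delta A+12\gamma k\tau$ queries for this epoch.*

*Proof.* We first bound the number $Q$ of honest ladder queries. Let $j^*$ be the highest level for which a miner has been active. If there is none, $Q=0$. Let $I$ consist of $j^*$ and all levels at which an honest ticket has been found. Put $Z=\sum_{j\in I}d_j$, and note that $|I|\le\tau$.

By (3.1), each level has at most $2\gamma k$ honest tickets. Their total difficulty is therefore at most $2\gamma kZ$. Each query contributes 1 to the conditional mean of this total. So (3.1), with $D=d_{j^*}\le Z$, gives

$$Q\le\frac{2\gamma kZ+\delta kZ}{1-\delta}\le3\gamma kZ. \tag{3.3}$$

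For each $j\in I$, choose a miner that was active for level $j$, taking one that found a ticket if possible. This miner held a level-$(j-1)$ object covering a transaction $x_j$ that was not settled for it. Follow pointers from that object down to $x_j$. This gives a path $\pi_j$ with one ticket at each of the levels $1,\dots,j-1$, and all these tickets cover $x_j$.

*Every ticket of $\pi_j$ is the attacker's.* An honest level-$l$ ticket reaches everyone by round $s_l$. If it covered $x_j$ and $l<j$, it would have made $x_j$ settled.

*The paths are pairwise disjoint.* Let $i<j$ belong to $I$. Then $i<j^*$, so the miner chosen for level $i$ found a ticket. That ticket points to the top of $\pi_i$. Hence everything covered by a ticket of $\pi_i$ was settled for all participants in round $s_i\le s_{j-1}$. No ticket of $\pi_i$ can therefore cover $x_j$.

Let $Y$ be the total difficulty of the attacker's tickets at levels up to $j^*$. The two observations and (3.1) give

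$$\sum_{j\in I}\sum_{l<j}d_l\le Y\le2A+kZ.$$

Since $d_1\le\rho$ and $d_{l+1}-d_l\le(\rho-1)d_l$, we have $d_j\le\rho+(\rho-1)\sum_{l<j}d_l$. Summing over $I$ gives

$$Z\le2\tau+(\rho-1)(2A+kZ).$$

As $(\rho-1)k\le1/2$, it follows that $Z\le4\tau+4(\rho-1)A$. By (3.3), $Q\le12\gamma k\tau+\delta A$.

It remains to pay for the fallback, in which a miner is called only if an alarm exists. Follow a path from that alarm down to a transaction. If the path contains honest tickets, let $i$ be the highest level of one. The attacker then found a ticket at every level above $i$, and $\pi_i$ supplies one at every level below $i$.

In all cases, the attacker has tickets at all levels but at most one. Their total difficulty is at least $(J_1'-1)d^*$. By (3.1),

$$2A\ge(J_1'-1-k)d^*\ge2F/\delta.$$

So the fallback costs at most $\delta A$. ∎

## 3.4 Admission of Newcomers

A newcomer cannot tell the true history from a fabricated one. The second ladder lets it relay the competing claims, so that the alliance can outbid each false one. Put

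$$e_j=\min\{g^j,d^*\}\quad(1\le j\le J_2).$$

Choose $J_2$ so that exactly $J_2'=\lceil16(K+4)\gamma/(\theta\delta)\rceil$ levels have $e_j=d^*$. Then $J_2\le\log_gn+O(1)$.

Consider a session that begins in round $s$, and now put $s_j=s+1+(m+1)j$. Let $v$ be the sequence of blocks from the epochs completed before round $s$. In this subsection we assume that every miner knows $v$.

A *level-0 certificate* for a value $u$ is an announcement of $u$, tagged with the session. For $j\ge1$, a *level-$j$ certificate* for $u$ consists of $k$ distinct level-$j$ tickets of difficulty $e_j$ whose inputs name the value $u$. Each input names one value. A certificate is *false* if $u\ne v$.

1. In round $s$, the miners announce $v$.
2. In each of the $m$ rounds strictly between $s_{j-1}$ and $s_j$, a miner is *active* if it holds a false level-$(j-1)$ certificate and no level-$j$ certificate for $v$. With probability $(1+4\delta)ke_j/(mn)$, an active miner queries a level-$j$ input naming $v$.
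3. Each participant lets $\mathcal C_0$ be the set of announced values it holds in round $s_0$. It lets $\mathcal C_j$ be the set of values in $\mathcal C_{j-1}$ for which it holds a level-$j$ certificate in round $s_j$. As soon as $|\mathcal C_j|=1$, it outputs the remaining value. It continues to relay messages.
4. A roll call is held in the first even window that begins after round $s_{J_2}$. A miner is called if, when the window begins, it holds a false certificate at each of the last $J_2'$ levels. It votes $v$. A participant with no output so far outputs the value that is certain for it.

**Lemma 9.** *Every participant outputs $v$. At any time, let $A$ be the number of attacker queries tagged for the session's ladder. Then the honest miners have made at most $cA+O(k)$ queries for the session.*

*Proof.* Clearly $v\in\mathcal C_0$. Suppose that a participant has $v\in\mathcal C_{j-1}$ and $|\mathcal C_{j-1}|\ge2$. By (F), all miners hold a false level-$(j-1)$ certificate from round $s_{j-1}+1$ on.

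If some miner holds a level-$j$ certificate for $v$ during the $m$ mining rounds, everyone holds it by round $s_j$. Otherwise all miners are active throughout. By (3.1) they find at least $(1-\delta)(1+4\delta)k-\delta k\ge k$ tickets. In both cases $v\in\mathcal C_j$.

So an output in step 3 equals $v$. A participant who reaches step 4 without an output has relayed false certificates at all levels. The roll call is then full, and Lemma 5(a,d) shows that the output is $v$.

For the cost, let $Q_j$ and $T_j$ count the honest and attacker queries at level $j$. We bound $Q_j$ in two ways.

First, its conditional mean is at most $(1+4\delta)\gamma ke_j$. So (3.1) gives $Q_j\le(1+7\delta)\gamma ke_j$.

Second, consider the last round in which some miner is active for level $j$. The earlier honest queries produced fewer than $k$ tickets, or that miner would hold a certificate for $v$. By (3.1), there were at most $\frac{1+\delta}{1-\delta}ke_j\le(1+3\delta)ke_j$ such queries. The last round adds at most $(1+6\delta)\gamma ke_j/m+\delta k$. Together, the two bounds give

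$$Q_j\le(1+7\delta)\mu ke_j. \tag{3.4}$$

Honest miners name only $v$, so a false certificate at a level $j\ge1$ consists of attacker tickets. If one exists, (3.1) gives

$$T_j\ge\frac{1-\delta}{1+\delta}ke_j\ge(1-2\delta)ke_j. \tag{3.5}$$

A false level-$j$ certificate must exist before any honest query at level $j+1$. Since $e_{j+1}\le ge_j$, we obtain

$$Q_1=O(k),\qquad Q_{j+1}\le\mu g\frac{1+7\delta}{1-2\delta}\,T_j\le(c-\delta)T_j\quad(j\ge1).$$

If a miner is called in step 4, then (3.5) gives $A\ge J_2'kd^*/2=J_2'\theta n/16$. The roll call costs at most $(K+4)\gamma n\le\delta A$. Summing these bounds proves the lemma. ∎

## 3.5 Proof of Theorem 1

**Schedule.** Choose a constant integer $\Delta\ge J_2'$ that is divisible by $2(K+4)$ and satisfies $g^\Delta\ge2$. Start a session every $(m+1)\Delta$ rounds. Different sessions then use different windows.

Sessions that mine in the same round are at levels differing by multiples of $\Delta$. At most one of them has difficulty $d^*$. The other difficulties are below $d^*$ and differ by factors of at least 2. So the difficulties sum to at most $3d^*$.

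The session ladders therefore request total probability at most $2k\cdot3d^*/n=3\theta/4$. The epoch ladder requests at most $kd^*/n=\theta/8$, and the current window at most $1-\theta$. The sum is below one, as required.

For a suitable

$$R=(m+1)\log_gn+O(1), \tag{3.6}$$

every interval $[t-R,t]$ of rounds contains a whole session. Put $w=E+2R$ and $L=2E+R$. Then every miner is a participant of all current procedures.

**Consistency.** Each party outputs the longest initial sequence of blocks that it has learned from epochs and sessions. Blocks are sorted, and repeated transactions are dropped.

Within $E$ rounds of joining, a party begins to participate in epochs. Within $R$ further rounds, it completes a session that supplies all earlier blocks. From then on it knows every completed block.

Induct on the starting rounds of the sessions. A miner in a given session has been online since round 1, or for at least $E+R$ rounds before that session began. By Lemma 7, and Lemma 9 for earlier sessions, it knows the correct $v$. So Lemma 9 applies to every session, and all logs are prefixes of one sequence.

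The exceptional events of Lemma 7 have total probability at most $Ne^{-\kappa}\le\xi/2$. The total error is therefore at most $\xi$.

**Liveness.** A party that is handed a transaction in round $t$ broadcasts it. The next epoch begins by round $t+E$. Its initial miners were online in round $t+1$, so they know the transaction. By Lemma 7, it is in a block completed before round $t+2E$. If $t'\ge t+L$, a party online throughout $[t'-R,t']$ completes a session that begins no earlier than $t+2E$, and learns that block.

**Cost.** Add Lemmas 8 and 9 over all procedures begun by round $t$. Each attacker query is counted at most once, and $2\delta<c$. Hence $G_t\le cA_t+O(k)t$, and $k=O(\lambda)$.

Finally, if $\gamma=1$, take $m=1$. Then $\mu=1$, so $g$ may be chosen arbitrarily close to $c$, and (3.6) gives the stated bound on $R$. ∎

**Remark.** If all honest parties are online from round 1, sessions can be omitted. Lemmas 7 and 8 then give the ratio $2\delta$, which can be any positive constant. The threshold $c=1$ is caused by newcomers.

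# 4. SPECIAL CASE: A FIXED ALLIANCE

The lower bounds use only executions in which the same $n$ miners are online throughout and at most one newcomer is present at a time. They remain valid if the protocol is also given a public random string.

## 4.1 The Twin Experiment

Run two populations $\mathcal P_0$ and $\mathcal P_1$ of $n$ miners each, with the same oracle. Both follow the protocol. In round 1, a member of $\mathcal P_i$ is handed a fresh nonce $x_i$ as a transaction.

The populations do not hear each other. From round $L+1$ on, there may be a *visitor*, who follows the protocol as a newcomer. It hears both populations and is heard by both. Let $Q_i(t)$ be the number of queries made by $\mathcal P_i$ through round $t$.

The experiment can be read in two ways. In reading $i$, the visitors and $\mathcal P_i$ are honest, while the attacker simulates $\mathcal P_{1-i}$. Messages do not identify their senders, so a visitor has the same view in both readings.

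**Lemma 10.** *Almost surely, if a visitor is online throughout an interval $[t-R,t]$, then consistency or liveness fails by round $t$ in at least one reading.*

*Proof.* Suppose that both properties hold in both readings. Let $\ell_i$ be the log of a fixed member of $\mathcal P_i$ in round $L+1$. By liveness it contains $x_i$. Almost surely it does not contain $x_{1-i}$, since its owner's view is independent of $x_{1-i}$.

The visitor's log $\ell$ in round $t$ contains both transactions and is comparable with each $\ell_i$. Both $\ell_0$ and $\ell_1$ must therefore be prefixes of $\ell$. Then one is a prefix of the other, which is impossible. ∎

## 4.2 Proof of Theorem 2(i)

Let one visitor stay from round $t_0=L+1$ to round $t_1=t_0+R$. Put

$$r=\lfloor R/2\rfloor,\qquad u_j=bt_1\sum_{l=0}^jc^l.$$

Suppose, contrary to (2.3), that $u_r\le\beta n$.

For $i\in\{0,1\}$ and $0\le j\le r$, define an execution $\mathcal E_{i,j}$ in which $\mathcal P_i$ and the visitor are honest. The attacker simulates $\mathcal P_{1-i}$ through round $t_0+2j$ and then stops. It stops earlier if its next query would take its total above $u_j$. This attacker is admissible because $u_j\le\beta n$. Let $\mathcal E_{i,-1}$ be the execution in which the attacker simulates nothing.

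Couple these $2r+4\le R+4$ executions with the twin experiment, using the same oracle and coins. With positive probability, the ledger guarantees hold in all of them. On this event we claim that

$$Q_0(t_0+2j)\le u_j\quad\text{and}\quad Q_1(t_0+2j)\le u_j\qquad(0\le j\le r). \tag{4.1}$$

For $j=0$, neither population has heard the visitor yet. The claim follows from (2.2) in $\mathcal E_{i,-1}$.

Suppose that (4.1) holds for some $j<r$. Then the attacker in $\mathcal E_{i,j}$ does not stop early. Information needs two rounds to pass from one population to the other through the visitor. So in $\mathcal E_{i,j}$, the population $\mathcal P_i$ behaves as in the twin experiment through round $t_0+2j+2$. By (2.2),

$$Q_i(t_0+2j+2)\le cu_j+bt_1=u_{j+1}.$$

This proves (4.1).

In particular, neither $\mathcal E_{0,r}$ nor $\mathcal E_{1,r}$ stops early. Each reproduces its reading of the twin experiment through round $t_1\le t_0+2r+1$. This contradicts Lemma 10. ∎

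## 4.3 Proof of Theorem 2(ii)

Here the attack is repeated, and the attacker may fall behind with its simulation between visits. Put $a=\lfloor\beta n\rfloor$. We may assume $a\ge1$ and $N>L$. Define the backlogs

$$z_i(0)=0,\qquad z_i(t)=\max\{0,\ z_i(t-1)+Q_i(t)-Q_i(t-1)-a\}.$$

Call round $t$ *clear* if $z_0(t)=z_1(t)=0$. Let a visitor be present in round $t+1$ exactly when $t\ge L$ and round $t$ is clear. The same visitor stays through consecutive such rounds, and a new one arrives after each interruption.

Both readings of this experiment are admissible executions. In reading $i$, the attacker simulates $\mathcal P_{1-i}$ in chronological order, never beyond the current round, using up to $a$ queries per round. After round $t$ it is exactly $z_{1-i}(t)$ queries behind. It knows whether it has caught up, and it observes $z_i(t)$. So it can apply the rule for visitors. Whenever a visitor is present, the attacker has already computed the messages it must deliver.

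Since $\xi<1/2$, with positive probability the guarantees hold in both readings. On this event, (2.2) at time $N$ gives $Q_i(N)\le cQ_{1-i}(N)+bN$ for both $i$. Hence

$$Q_0(N)+Q_1(N)\le\frac{2bN}{1-c}. \tag{4.2}$$

By Lemma 10, no $R+1$ consecutive rounds in $[L,N-1]$ are all clear. So at least $\lfloor(N-L)/(R+1)\rfloor$ rounds are not clear.

On the other hand, each round with $z_i(t)>0$ removes a full $a$ queries from backlog $i$. There are at most $Q_i(N)/a$ such rounds. Therefore

$$a\left\lfloor\frac{N-L}{R+1}\right\rfloor\le Q_0(N)+Q_1(N).$$

Together with (4.2), this is (2.4). ∎

Because only the final cost is used, a one-time start-up expense cannot evade this bound over a long horizon. The proof also uses at most one arrival per round. With a bounded join rate $J$, a spending rate $O(\sqrt{T(J+1)}+J)$ is at most $T/2+O(1)$. In our model such a rate therefore forces $R=\Omega(n)$ as $N\to\infty$ with $L$ fixed.

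## 4.4 Proof of Corollary 3

Here $\lambda=\Theta(\log n)$, so Theorem 1 gives the required ledgers for $c>1$. Conversely, suppose that $b$ and $L$ are polylogarithmic. Since $R\le L$, the hypotheses of Theorem 2(i) hold for large $n$.

If $c\le1$, then (2.3) gives $\beta n<b(2L+1)(L/2+1)$, which is impossible. If $c>1$, it gives

$$R>2\log_c\frac{(c-1)\beta n}{c\,b\,(2L+1)}=(2-o(1))\frac{\log n}{\log c}.$$

For $\gamma=1$, Theorem 1 approaches this constant arbitrarily closely. ∎

# 5. CONCLUSION

In the synchronous model of Section 2, an alliance with a majority of the hashing capacity can secure a permissionless ledger while leaving almost all of that capacity idle until it is attacked. Its work can be kept within any factor $c>1$ of the attacker's, apart from a logarithmic amount per round. With polylogarithmic overhead and delays, no factor $c\le1$ is possible. When the capacity is known exactly, the leading term of the optimal newcomer delay is also determined.

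These results count hashes only. They do not count communication or the cost of owning idle hardware, and they assume that honest miners answer calls as the protocol prescribes. It remains open to design rewards that make such readiness an equilibrium, to handle capacity that varies by more than a constant factor, and to reduce the confirmation time from $O(\lambda^2)$ to $O(\lambda)$.
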